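# How Much Feedback Does It Take to Search for a Moving Target?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target travels on a circle along an unknown polynomial trajectory of fixed degree $d\ge1$, where $d=1$ means constant velocity. It is sought through binary measurements whose noise grows with the size of the probed region. We ask how much feedback is needed before adaptive search becomes faster than non-adaptive search. Feedback is measured by the logarithm of the number of query sequences a strategy can produce, with shared randomness and the stopping signal free of charge. As the resolution $\delta$ vanishes, there is a threshold at $\frac{d(d+1)}{2}\log\log(1/\delta)$ bits. Any fixed fraction less than one of this budget yields exactly the non-adaptive targeting rate. Exceeding the budget by any amount tending to infinity yields the fully adaptive rate. For $d=1$ the threshold is located to within $O(1)$ bits. The converse rests on a concentration inequality for arbitrary bounded functions of a random polynomial modulo one, proved by methods from Vinogradov's mean value theorem.

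## I. Introduction

Imagine a circle covered by small sensors, and an agent who must locate a point target on it to within $\delta$. Once per time unit, the sensors in some region are switched on, and the agent is told whether the target is there. For a region of size $s$, the answer is wrong with a probability $p[s]$ that grows with $s$. An agent who roughly knows where the target is can probe small regions and get cleaner answers. To do so, however, he must pass his knowledge back to the sensors. We determine how much he has to tell them.

The model is due to Kaspi, Shayevitz and Javidi [1]. For a known velocity, they showed that the best non-adaptive and adaptive targeting rates, in bits of resolution per query, are
$$C_{\rm na}=\max_{0\le q\le 1/2} I(q,p[q]),\qquad C_{\rm ad}=C(p[0]).$$
In their numerical example these are about $0.14$ and $0.53$. They also gave the non-adaptive rate $C_{\rm na}/2$ for an unknown velocity; the bounds in the journal version [2] meet at this value as the maximal speed vanishes. Later work refined adaptive search for a stationary target [3]–[5] and non-adaptive search for moving targets [6], [7]. To our knowledge, the amount of feedback behind the adaptive gain has not been studied.

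For a stationary target, a little feedback already helps. With $B$ bits, the zoom-in scheme of [1] can confine its queries to one of $2^B$ arcs, which gives the rate $\max_q I(q,p[2^{-B}q])$. If $p[\cdot]$ is strictly increasing, one bit beats $C_{\rm na}$.

Unknown motion changes this picture. Consider trajectories of fixed degree $d\ge1$, and write
$$L=\log(1/\delta),\qquad D=d(d+1)/2 .$$
Our results are as follows.

- The maximal rate is $C_{\rm na}/(d+1)$ with up to $(D-\gamma)\log L$ bits of feedback, for any fixed $\gamma>0$. It is $C_{\rm ad}/(d+1)$ with $D\log L+\omega(1)$ bits. For $d=1$, even $\log L-\omega(1)$ bits gain nothing.
- If feedback consists of messages of bounded length, sent at freely chosen times, then $D-1$ messages gain nothing, while $D$ sufficiently long messages approach the adaptive rate. Thus an unknown velocity calls for one message, and an unknown acceleration for three.
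- If only the entropy of the feedback is limited, the optimal search time falls linearly with the budget, to first order, until the budget reaches $D\log L$.

It is easy to see why $D\log L$ bits should suffice. To keep a short arc on the target for $N$ steps, the sensors need its $h$th coefficient to within about $N^{-h}$, and $1+\dots+d=D$. The difficulty is the converse, since queries may be arbitrary measurable sets. We show that no sequence of sets can favor more than an $N^{-D+o(1)}$ fraction of the trajectories (Proposition 1).

For $d=1$ this follows from pairwise independence, as in two-point sampling [8]. For larger $d$, the usual moment bound under $(d+1)$-wise independence gives only the exponent $\lfloor (d+1)/2\rfloor$. For Weyl sums the exponent $D$ is known from Vinogradov's mean value theorem [9], and we extend it to arbitrary bounded functions. We use the Linnik–Karatsuba argument, following its decoupling interpretation by Cook et al. [10]. We also use the Pramanik–Seeger passage from curves to cones [11], which appears in $p$-adic form in [12]. A martingale inequality then combines the unboundedly many frequency scales present in a query set; see [13] for a related Euclidean device.

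## II. Preliminaries

### A. Notations

Logarithms are binary. The circle is $\mathbb T=\mathbb R/\mathbb Z$, with distance $|\cdot|_c$, and $|S|$ is the measure of $S\subset\mathbb T$. We write $I(q,p)$ for the mutual information across a binary symmetric channel BSC$(p)$ with a Bern$(q)$ input, and $C(p)=I(\frac12,p)$. Relative entropy is denoted by KL. The letter $c$ stands for constants that may change from line to line. They never depend on $N$, $\delta$ or the queries.

### B. Setup

Fix $d\ge1$. The target has an unknown parameter $\theta\in\mathbb T^{d+1}$, and its position at time $n$ is
$$w_n=\sum_{h=0}^d\theta_h\binom nh \pmod 1 .$$
Thus $\theta_0,\theta_1,\theta_2,\dots$ are its initial position, velocity, acceleration, and so on.

At time $n\ge1$ the agent probes a measurable set $S_n$ with $|S_n|\le\frac12$. He observes the output $Y_n$ of a BSC$(p[|S_n|])$ whose input is $X_n=\mathbb 1(w_n\in S_n)$. The function $p:[0,\frac12]\to[0,\frac12)$ is continuous and non-decreasing.

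A *strategy* consists of a random seed $U$, queries $S_n(U,Y^{n-1})$, a stopping time $\tau$, and an estimate $\hat\theta(U,Y^\tau)$. It *succeeds* if $|\hat\theta_h-\theta_h|_c\le\delta$ for all $h$. A family of strategies with $\delta\to0$ achieves the *targeting rate* $R$ if, in the worst case over $\theta$, the error probability $\varepsilon$ vanishes and eventually $\mathbb E\tau\le L/R$. The *maximal rate* is the supremum of such $R$. Asking for the final position instead of the initial one, as in [1], changes $\delta$ in our proofs by a factor polynomial in $L$, and affects no result.

A *schedule* is an infinite sequence of query sets. For each value of $U$, a strategy can be described by a countable list of schedules $(S^j_n)_{n\ge1}$ and an index $J=J(U,Y^\tau)$ such that $S_n=S_n^J$ for all $n\le\tau$. The strategy **uses $B$ bits of feedback** if every list has at most $2^B$ entries.

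This covers every protocol in which the sensors know $U$ and receive $B$ bits in total at prearranged times, over any number of rounds. The decision to stop is not charged.

We use two elementary facts.

**(F1)** A nonsingular integer matrix preserves the uniform law on $\mathbb T^{d+1}$. In particular, if $\theta$ is uniform, the positions at any $d+1$ distinct times are independent and uniform.

**(F2)** For $n\le N$, each $\theta_h$ is an integer combination of $w_n,\dots,w_{n+d}$ with coefficients $O(N^d)$. This follows from Newton's forward difference formula.

## III. The Feedback Threshold

**Theorem 1.** *Let $d\ge1$, and consider strategies that use $B=B(\delta)\ge0$ bits of feedback.*

*(a) If $B\le(D-\gamma)\log L$ for a fixed $\gamma>0$, the maximal targeting rate is $C_{\rm na}/(d+1)$.*

*(b) If $B-D\log L\to\infty$, the maximal targeting rate is $C_{\rm ad}/(d+1)$. Unlimited feedback does no better.*

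*(c) Let $d=1$. The conclusion of (a) holds whenever $B-\log L\to-\infty$. Moreover, if $p[s]>p[0]$ for all $s>0$ and $B-\log L$ is bounded above, the maximal rate is strictly below $C_{\rm ad}/2$.*

The converse relies on the following inequality, proved in Section V.

**Proposition 1.** *Let $d\ge1$ and let $\theta$ be uniform. Let $f_1,\dots,f_N:\mathbb T\to[-1,1]$ be measurable with mean zero. For all $\eta,\gamma>0$,*
$$\Pr\Big(\Big|\sum_{n=1}^N f_n(w_n)\Big|>\eta N\Big)\le c(d,\eta,\gamma)\,N^{-D+\gamma}.$$
*For $d=1$ one may take $\gamma=0$.*

The exponent $D$ is optimal. To see this, take $f_n(x)=\cos2\pi x$, and let each $|\theta_h|_c$ be at most a small multiple of $N^{-h}$.

### A. Proof of Converse

It suffices to prove the bounds for uniform $\theta$. Let $W_s$ be the transition law of BSC$(p[s])$, and fix $\rho\in(0,1)$.

A *reference* is a measurable family $(Q_s)_{0\le s\le1/2}$ of laws on $\{0,1\}$ whose masses are all at least $\rho/2$. Given a reference and a horizon $N$, put
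$$g(s,x)={\rm KL}\big(W_s(\cdot|x)\,\|\,Q_s\big),\qquad G_j=\sum_{n=1}^N g\big(|S_n^j|,\mathbb 1(w_n\in S_n^j)\big).$$
Note that $0\le g\le\Lambda$, where $\Lambda=\log(2/\rho)$. The next lemma is a standard change of measure, in the manner of [14].

**Lemma 1.** *There is a constant $V=V(\rho)$ such that, for every reference and all $a,\eta>0$,*
$$\Pr(\text{success},\ \tau\le N,\ G_J\le aN)\le(2\delta)^{d+1}2^{(a+\eta)N}+\frac{V}{\eta^2N}.$$

*Proof.* Write $s_n=|S_n|$ and
$$\imath=\sum_{n\le\min(\tau,N)}\log\frac{W_{s_n}(Y_n|X_n)}{Q_{s_n}(Y_n)} .$$
Given $(U,\theta,Y^{n-1})$, the $n$th summand has mean $g(s_n,X_n)$ and variance at most some $V(\rho)$. The event $\{n\le\tau\}$ is determined by $(U,Y^{n-1})$. Hence $\imath$ differs from the sum of these conditional means by a martingale of variance at most $VN$.

Since $g\ge0$, the sum of the conditional means is at most $G_J$. Chebyshev's inequality gives
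$$\Pr\big(G_J\le aN,\ \imath>(a+\eta)N\big)\le V/(\eta^2N).$$

Now run the same strategy with each $Y_n$ drawn from $Q_{s_n}$. The observations are then independent of $\theta$, so success by time $N$ has probability at most $(2\delta)^{d+1}$. Up to time $\min(\tau,N)$, the true law has density $2^{\imath}$ with respect to this one. This bounds the contribution of $\{\imath\le(a+\eta)N\}$ by the first term. ∎

Fix $\eta>0$, and set
$$N_{\rm ad}=\Big\lfloor\frac{(d+1)L}{C_{\rm ad}+4\eta}\Big\rfloor,\qquad N_{\rm na}=\Big\lfloor\frac{(d+1)L}{C_{\rm na}+4\eta}\Big\rfloor .$$

*Unlimited feedback.* Take every $Q_s$ uniform. Then $g(s,x)=C(p[s])\le C_{\rm ad}$, and Lemma 1 with $a=C_{\rm ad}$ gives
$$\Pr(\tau\le N_{\rm ad})\le\varepsilon+o(1).\tag{1}$$
Letting $\eta\to0$ proves the converse in (b).

*Below the threshold.* Choose $\rho$ with $-\log(1-\rho)\le\eta$, and take
$$Q_s=(1-\rho)\big[sW_s(\cdot|1)+(1-s)W_s(\cdot|0)\big]+\rho/2 .\tag{2}$$
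Then
$$s\,g(s,1)+(1-s)\,g(s,0)\le I(s,p[s])-\log(1-\rho).\tag{3}$$

Let $N=N_{\rm na}$, and fix $U$ and $j$. Each $w_n$ is uniform, so $\mathbb EG_j\le(C_{\rm na}+\eta)N$ by (3). Also, $(G_j-\mathbb EG_j)/\Lambda$ is a sum of the type in Proposition 1. Therefore
$$\Pr\big(G_j>(C_{\rm na}+2\eta)N\mid U\big)\le cN^{-D+\gamma/2}.$$

Let $\mathcal J=\mathcal J(U)$ be any set of at most $L^{D-\gamma}$ indices. A union bound over $\mathcal J$, followed by Lemma 1 with $a=C_{\rm na}+2\eta$, gives
$$\Pr(\tau\le N_{\rm na},\ J\in\mathcal J)\le\varepsilon+o(1).\tag{4}$$
In (a) we may let $\mathcal J$ be the whole list. Then $\mathbb E\tau\ge(1-o(1))N_{\rm na}$, and we let $\eta\to0$.

For $d=1$, the tail bound is $c/N$, so (4) holds whenever $|\mathcal J|=o(L)$. This gives the converse in the first claim of (c).

*At the threshold, for $d=1$.* Suppose that $2^B\le K_0L$. Choose $\rho$ with $-\log(1-\rho)\le C_{\rm ad}/4$. Then choose $s_0\in(0,\frac12)$ so small that
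$$I(s,p[s])\le C_{\rm ad}/4\ \text{ for } s<s_0,\qquad 64K_0s_0\Lambda^2\le C_{\rm ad}^2/2 .$$
Put
$$C'=\max\big\{\tfrac12(C_{\rm ad}+C(p[s_0])),\ \tfrac78C_{\rm ad}\big\}.$$
By hypothesis, $C'<C_{\rm ad}$. Fix $C''\in(C',C_{\rm ad})$ and let $N=\lfloor2L/C''\rfloor\ge L$.

Call a schedule *wide* if at least half of its first $N$ queries have size at least $s_0$, and *narrow* otherwise. With the uniform reference, every wide schedule has $G_j\le C'N$.

For narrow schedules, use the reference (2) when $s<s_0$ and the uniform one otherwise. By (3), $\mathbb EG_j\le\frac34C_{\rm ad}N$. The terms with $s\ge s_0$ are constants, so pairwise independence gives ${\rm Var}\,G_j\le Ns_0\Lambda^2$. Hence the probability that some narrow schedule has $G_j>C'N$ is at most
$$K_0L\cdot\frac{64s_0\Lambda^2}{C_{\rm ad}^2N}\le\frac12 .$$

Apply Lemma 1 to both references, with $a=C'$ and $\eta<C''-C'$. This yields $\Pr(\tau\le N)\le\frac12+o(1)$. Together with (1), which holds for arbitrarily small $\eta$, we obtain
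$$\liminf\frac{\mathbb E\tau}{L}\ge\frac1{C_{\rm ad}}+\frac1{C''}>\frac2{C_{\rm ad}} .$$
This proves the second claim of (c).

### B. Proof of Achievability

We adapt the random coding and zoom-in constructions of [1]. Some care is needed because very different trajectories can meet often. For example, two whose velocities differ by $\frac12$ can meet at every other step.

**Lemma 2.** *Let $0<q\le\frac12$, $0\le p<\frac12$ and $0<R<I(q,p)/(d+1)$. There are random sets $T_1,\dots,T_N$, each of measure exactly $q$, with the following property. From the bits $\mathbb 1(w_n\in T_n)$ observed through a BSC$(p)$, one can estimate $\theta$ to within $2^{-NR}$, with error probability $o(1)$ uniformly in $\theta$.*

*Proof.* Choose $R'>R$ and $I'$ with $(d+1)R'<I'<I(q,p)$. Put $M=\lceil2^{NR'}\rceil$ and $M'=MN^{d+2}$.

Draw the $T_n$ independently, as follows. Cut $\mathbb T$ into $M$ equal cells with a uniform offset. Regard each cell as a small circle, and select in it an independent, uniformly placed arc of relative length $q$. Let $T_n$ be the union of these arcs.

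Two points more than $1/M$ apart belong to $T_n$ independently, each with probability $q$. Also, $T_n$ has a rotation invariant law and at most $3M$ boundary points. It therefore separates two points at distance $t$ with probability at most $3Mt$.

Decode by maximum likelihood over the grid of spacing $1/M'$ in $\mathbb T^{d+1}$. Let $\theta^*$ be a grid point nearest to $\theta$. Up to time $N$, their trajectories stay within $(d+1)/(MN^2)$ of each other. They thus produce the same bits except with probability $O(1/N)$, and we may assume $\theta=\theta^*$.

Say that a grid point $\theta'$ *collides* at time $n$ if $|w'_n-w_n|_c\le1/M$. Let $X'$ be the bit sequence it produces.

*Grid points with at most $d$ collisions.* Let $W$ be the channel and $Q$ its output law under a Bern$(q)$ input. Put $\imath(x,y)=\sum_n\log[W(y_n|x_n)/Q(y_n)]$. In $\mathbb E\,2^{\imath(X',Y)}$, a time without a collision contributes a factor $1$, and a collision contributes at most $1/q$.

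By Markov's inequality, the probability that some such grid point has $\imath(X',Y)\ge NI'$ is at most $(M')^{d+1}q^{-d}2^{-NI'}=o(1)$. The true point exceeds this level with probability $1-o(1)$, by the law of large numbers.

*Grid points with more than $d$ collisions.* Fix $d+1$ times, and consider the grid points that collide at all of them. The cubes of side $1/M'$ centered at these points are disjoint. For large $N$, they lie in the set of parameters whose positions at these times are within $2/M$ of the true ones. By (F1), that set has measure $(4/M)^{d+1}$. Hence at most $N^{d+1}(4M'/M)^{d+1}=N^{O(1)}$ grid points have more than $d$ collisions.

If such a point collides at $d+1$ consecutive times, then by (F2) it is within $O(N^d)/M$ of $\theta$, and is an acceptable output. Otherwise it has at least $\lfloor N/(d+1)\rfloor$ times without a collision. By the Bhattacharyya bound, its likelihood then matches or exceeds that of $\theta$ with probability at most
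$$\Big(1-2q(1-q)\big(1-2\sqrt{p(1-p)}\big)\Big)^{\lfloor N/(d+1)\rfloor}.$$
This is exponentially small, so a union bound finishes the proof. ∎

Taking $q$ to be a maximizer in the definition of $C_{\rm na}$, and $p=p[q]$, achieves every rate below $C_{\rm na}/(d+1)$ with a single schedule.

For (b), fix an integer $m\ge1$ and a rate $0<R<C(p[\frac1{2m}])/(d+1)$. Let $N$ be large.

*First phase.* Apply Lemma 2 with $\lceil\sqrt N\rceil$ queries of size $\frac12$. This estimates $\theta$ to within $2^{-c\sqrt N}$. Round the $h$th coordinate to a nearest multiple $\tilde\theta_h$ of $1/m_h$, where
$$m_h=2(d+1)m(2N)^h .$$
With probability $1-o(1)$, we have $|\tilde\theta_h-\theta_h|_c<1/m_h$ for all $h$. In that case $|\tilde w_n-w_n|_c<\frac1{2m}$ for all $n\le2N$.

The agent feeds back $\tilde\theta$. The number of its possible values is
$$K=\prod_{h=0}^d m_h=(2(d+1)m)^{d+1}(2N)^D .\tag{5}$$

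*Second phase.* This phase occupies the times $N_1+1,\dots,N_1+N$. Here $N_1=\lceil\sqrt N\rceil$, although any larger $N_1\le N$ would also work. Let $A_n$ be the arc of length $1/m$ centered at $\tilde w_n$. Take fresh sets $T_1,\dots,T_N$ from Lemma 2, with $q=\frac12$ and $p=p[\frac1{2m}]$, and probe
$$S_n=\{w\in A_n:\ mw\in T_{n-N_1}\}.$$
These sets have size exactly $\frac1{2m}$. If the first phase succeeded, then $X_n=\mathbb 1(mw_n\in T_{n-N_1})$.

The sequence $t\mapsto mw_{N_1+t}$ is again a trajectory of degree at most $d$. By Lemma 2 and (F2), we therefore learn $m\theta$ to within $O(N^d)2^{-NR}$. This leaves $m$ candidates for each $\theta_h$, spaced $1/m$ apart. Since $|\tilde\theta_h-\theta_h|_c<\frac1{4m}$, the one nearest to $\tilde\theta_h$ is correct.

Resolution $\delta$ is thus reached in $(1+o(1))L/R$ steps. By (5), the feedback is $D\log L+O(1)$ bits, where the constant depends only on $d$, $m$ and $R$. Under the hypothesis of (b), every fixed $m$ is eventually affordable. Letting $m\to\infty$ completes the proof of Theorem 1. ∎

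**Remark 1.** Theorem 1 remains true if $\theta$ is known to lie in a fixed set $\Omega$ of positive measure, for instance under a fixed positive speed limit. In the converse, draw $\theta$ uniformly from $\Omega$. The probability bounds grow by a factor of at most $1/|\Omega|$, which in (c) is absorbed by taking $s_0$ smaller.

## IV. Other Feedback Constraints

### A. A Bounded Number of Messages

Suppose that the agent may send at most $k$ messages of $b$ bits each, at times of his choosing, in addition to the stopping signal. The timing now carries information.

**Corollary 1.** *Let $d\ge1$. If $k<D$, the maximal rate is $C_{\rm na}/(d+1)$ for every fixed $b$. If $k\ge D$, the maximal rate tends to $C_{\rm ad}/(d+1)$ as $b\to\infty$.*

*Proof.* Let $J$ record the times and contents of the messages. On the event $\{\tau\le N_{\rm na}\}$ it takes $O(L^k)$ values. If $k<D$, then (4) applies with $\gamma=\frac12$.

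If $k\ge D$, fix a small $\zeta>0$, and insert $D$ idle windows of length $\lceil\zeta N\rceil$ between the two phases. One message in each window conveys at least $(2^b\zeta N)^D$ possibilities. This exceeds (5) once $b$ is large in terms of $d$, $m$ and $\zeta$. The search time grows by a factor $1+D\zeta+o(1)$. Now let $\zeta\to0$ and $m\to\infty$. ∎

### B. An Average Budget

Say that a strategy uses $B$ bits *on average* if $H(J|U)\le B$ when $\theta$ is uniform.

**Theorem 2.** *Let $d\ge1$, and suppose that $B/(D\log L)\to\beta\in[0,1]$. The maximal rate $R$ of strategies that use $B$ bits on average satisfies*
$$\frac1R=(d+1)\Big(\frac{\beta}{C_{\rm ad}}+\frac{1-\beta}{C_{\rm na}}\Big).$$

*Proof.* For the converse, fix $\gamma\in(0,D)$ and let
$$\mathcal J(U)=\{j:\ \Pr(J=j|U)\ge L^{-(D-\gamma)}\}.$$
This set has at most $L^{D-\gamma}$ elements. Markov's inequality, applied to the conditional self-information of $J$, gives
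$$\Pr(J\notin\mathcal J)\le \frac{B}{(D-\gamma)\log L}.$$
By (4), $\Pr(\tau\le N_{\rm na})\le\beta D/(D-\gamma)+o(1)$. Substitute this and (1) into
$$\mathbb E\tau\ge N_{\rm ad}\Pr(\tau>N_{\rm ad})+(N_{\rm na}-N_{\rm ad})\Pr(\tau>N_{\rm na}),$$
and let $\gamma,\eta\to0$.

For achievability, let the seed select the two-phase scheme with probability $\beta'<\beta$, and the single schedule otherwise. Then $H(J|U)\le\beta'(D\log L+O(1))\le B$ eventually, and we let $\beta'\to\beta$. If $\beta=0$, always use the single schedule. ∎

## V. Concentration Along a Random Trajectory

We now prove Proposition 1. For $d=1$ it follows from (F1) and Chebyshev's inequality, with $\gamma=0$.

In general, (F1) lets us replace $w_n$ by $P(n)=\sum_{h=0}^d\alpha_hn^h$, where $\alpha$ is uniform on $\mathbb T^{d+1}$. Fix a prime $\ell>16d^2$ and an even integer $\nu\ge2D+2$. Write $\|\cdot\|$ for the $L^\nu$ norm, and put
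$$\sigma=1-\frac{2d}{\nu},\qquad \lambda=\frac{D}{1+2d(d-1)/\nu}.$$
Then $\lambda\le D$, $\lambda\to D$ as $\nu\to\infty$, and
$$\lambda=D/d+\sigma\lambda(1-1/d).\tag{6}$$

### A. Frequencies in One Residue Class

Consider families $(f_n)_{n\in\mathbb Z}$ of complex trigonometric polynomials on $\mathbb T$, only finitely many of them nonzero. Call a family *$r$-aligned* if all frequencies of all its members are congruent modulo $\ell^r$ to a single integer $k_0$ that is not divisible by $\ell$. Define
$$F_{a,j}=\sum_{n\equiv a\ ({\rm mod}\ \ell^j)}f_n(P(n)),\qquad E_j=\ell^{j(\nu-1)}\sum_{a\bmod\ell^j}\|F_{a,j}\|^\nu .$$
Write $F=F_{0,0}$, so that $E_0=\|F\|^\nu$. By Hölder's inequality, $E_0\le E_1\le\cdots$.

Let $\kappa(r)\le1$ be the least constant such that $E_0\le\kappa(r)E_r$ for all $r$-aligned families. By (F1), the polynomial $n\mapsto P(a+\ell^jn)$ has the same law as $P$. Applying the definition of $\kappa(r)$ within each residue class modulo $\ell^j$, and summing, gives
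$$E_j\le\kappa(r)E_{j+r}\tag{7}$$
for every $r$-aligned family and every $j\ge0$.

**Lemma 3.** *There is a constant $A=A(d,\ell,\nu)$ such that $\kappa(r)\le A\ell^{-\lambda r}$ for all $r\ge0$.*

*Proof.* Take an $r$-aligned family with $r\ge d$. Put $j=\lfloor r/d\rfloor$ and $q=\ell^j$.

Let $z_1\ge\dots\ge z_\ell$ be the numbers $|F_{b,1}|$ in decreasing order. Then $|F|\le(d-1)z_1+\ell z_d$, so either $|F|\le2dz_1$ or $|F|\le2\ell z_d$. Hence
$$|F|^\nu\le(2d)^\nu\sum_b|F_{b,1}|^\nu+(2\ell)^{2d}\sum_{b_1<\dots<b_d}\Big|\prod_{i=1}^dF_{b_i,1}\Big|^2|F|^{\nu-2d},\tag{8}$$
where $b$ and the $b_i$ range over $\{0,\dots,\ell-1\}$.

The first term has expectation $(2d)^\nu\ell^{1-\nu}E_1$. Since $\ell^{\nu-1-D}\ge\ell^{\nu/2}>(4d)^\nu$, inequality (7) bounds it by $\frac12\ell^{-D}\kappa(r-1)E_r$.

For the second term, fix $b_1,\dots,b_d$. By convexity,
$$|F|^{\nu-2d}\le\frac1q\sum_{a\bmod q}\Phi_a,\qquad \Phi_a=|qF_{a,j}|^{\nu-2d}.$$
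Also write
$$\prod_iF_{b_i,1}=\sum_x\Pi_x,\qquad \Pi_x=\prod_iF_{x_i,dj},$$
where $x$ ranges over the $d$-tuples modulo $q^d$ with $x_i\equiv b_i\pmod\ell$.

Fix $a$, and use the coefficients of $P$ in powers of $n-a$ as coordinates. They are again uniform. In these coordinates, the character $e^{2\pi \mathrm i kP(n)}$ has frequency vector $\big(k(n-a)^h\big)_{h=0}^d$.

Since $\nu-2d$ is even, $\Phi_a$ is a trigonometric polynomial. The $h$th coordinate of each of its frequencies is divisible by $q^h$. Since $dj\le r$, the $h$th coordinate of each frequency of $\Pi_x$ is congruent to $k_0\sum_i(x_i-a)^h$ modulo $q^d$. Therefore $\mathbb E(\Pi_x\overline{\Pi_{x'}}\Phi_a)=0$ unless
$$\sum_i(x_i-a)^h\equiv\sum_i(x_i'-a)^h\pmod{q^h},\qquad h=1,\dots,d.\tag{9}$$

Each class of the equivalence relation (9) has at most $q^{d(d-1)/2}$ members. This is Linnik's lemma, whose proof we recall. There are $q^{d(d-1)/2}$ ways to lift the $d$ power sums to residues modulo $q^d$. As $\ell>d$, Newton's identities then determine the polynomial $\prod_i(z-x_i)$ modulo $q^d$. If $x'$ gives the same polynomial, then $\prod_i(x'_t-x_i)\equiv0\pmod{q^d}$ for each $t$. The factors with $i\ne t$ are units, so $x'_t=x_t$.

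Applying the Cauchy–Schwarz inequality within each class, we get
$$\mathbb E\Big(\Big|\prod_iF_{b_i,1}\Big|^2\Phi_a\Big)\le q^{d(d-1)/2}\,\mathbb E(\Psi^d\Phi_a),\qquad \Psi=\sum_{y\bmod q^d}|F_{y,dj}|^2 .$$
By convexity and the definitions,
$$\mathbb E\Psi^{\nu/2}\le q^{-d\nu/2}E_{dj},\qquad \frac1q\sum_a\mathbb E\Phi_a^{1/\sigma}=E_j .$$
Averaging over $a$, and using Hölder's inequality and then (7), gives
$$\mathbb E\Big(\Big|\prod_iF_{b_i,1}\Big|^2|F|^{\nu-2d}\Big)\le q^{d(d-1)/2-d^2}E_{dj}^{1-\sigma}E_j^{\sigma}\le q^{-D}\kappa(r-j)^\sigma E_r .$$

Thus (8) yields
$$\kappa(r)\le\tfrac12\ell^{-D}\kappa(r-1)+c\,\ell^{-jD}\kappa(r-j)^\sigma .$$
By (6), $jD+\sigma\lambda(r-j)\ge\lambda r-D$. So if the lemma holds below $r$, then
$$\kappa(r)\le\big(A/2+c\,\ell^DA^\sigma\big)\ell^{-\lambda r}.$$
As $\sigma<1$, a large enough $A$ closes the induction and also covers the cases $r<d$. ∎

### B. Frequencies Prime to $\ell$

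**Lemma 4.** *Let $0<\lambda'<\lambda$. If $f_1,\dots,f_N$ are trigonometric polynomials with no frequency divisible by $\ell$, then*
$$\Big\|\sum_{n=1}^Nf_n(P(n))\Big\|^\nu\le c(d,\ell,\nu,\lambda')\,N^{\nu-1-\lambda'}\sum_{n=1}^N\|f_n\|^\nu .$$

*Proof.* By Lemma 3, we can fix $r\ge1$, independent of $N$, with $\kappa(r)\le\ell^{-\lambda'r}$.

Split each $f_n$ according to the residues of its frequencies modulo $\ell^r$. Each piece is an average of translates of $f_n$ with unimodular weights, so its norm is at most $\|f_n\|$. The number of pieces is bounded, so it suffices to treat an $r$-aligned family.

Let $t\ge0$ be the least integer with $\ell^{rt}\ge N$. Applying (7) $t$ times gives
$$E_0\le\ell^{-\lambda'rt}E_{rt}=\ell^{rt(\nu-1-\lambda')}\sum_n\|f_n\|^\nu .$$
Since $\ell^{rt}\le\ell^rN$, the lemma follows. ∎

### C. Arbitrary Frequencies

We use two classical inequalities [15, Theorems 2.10 and 2.12]. Let $(\xi_i)$ be a finite real martingale difference sequence for a filtration $(\mathcal G_i)$. Then, up to constant factors depending only on $\nu\ge2$,
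$$\mathbb E\Big|\sum_i\xi_i\Big|^\nu\asymp\mathbb E\Big(\sum_i\xi_i^2\Big)^{\nu/2}\asymp\mathbb E\Big(\sum_i\mathbb E(\xi_i^2|\mathcal G_{i-1})\Big)^{\nu/2}+\sum_i\mathbb E|\xi_i|^\nu .\tag{10}$$

We claim that for $N\ge2$ and real mean zero functions $f_n$ with $\|f_n\|\le1$,
$$\Big\|\sum_{n=1}^Nf_n(P(n))\Big\|^\nu\le c(\log N)^\nu N^{\nu-\lambda'} .\tag{11}$$
Proposition 1 follows from (11) and Markov's inequality, on choosing $\nu$ and $\lambda'$ with $\lambda'>D-\gamma$.

By passing to Fejér means, we may assume that the $f_n$ are trigonometric polynomials. Let $f_{n,j}$ be the part of $f_n$ whose frequencies are divisible by $\ell^j$ but not by $\ell^{j+1}$. Since $f_n$ has mean zero, $f_n=\sum_{j\ge0}f_{n,j}$. Put
$$H_j=\sum_nf_{n,j}(P(n)).$$

Let $\mathcal A_j$ be the $\sigma$-field on $\mathbb T$ generated by $x\mapsto\ell^jx$. Let $\mathcal F_j$ be the one generated by $\ell^j\alpha$. In each case, conditional expectation keeps exactly the frequencies divisible by $\ell^j$. So, in decreasing order of $j$, both $(f_{n,j})_j$ and $(H_j)_j$ are martingale difference sequences.

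Let $t=\lceil\log_\ell N\rceil$, and let $\sum'$ denote summation over $j$ in one fixed residue class modulo $t$. The first comparison in (10) shows that $\|\sum'f_{n,j}\|\le c$. Applying (10) to this subsequence then gives
$$\mathbb EV_n^{\nu/2}\le c,\qquad {\sum}'\|f_{n,j}\|^\nu\le c,\qquad\text{where } V_n={\sum}'\mathbb E(f_{n,j}^2|\mathcal A_{j+t}).\tag{12}$$

Next consider a character $e^{2\pi\mathrm i(kP(n)+k'P(n'))}$ occurring in the expansion of $H_j^2$. If it survives conditioning on $\mathcal F_{j+t}$, then $\ell^{j+t}$ divides both $k+k'$ and $kn+k'n'$, and hence divides $k(n-n')$. Since $\ell^{j+1}\nmid k$ and $|n-n'|<\ell^t$, this forces $n=n'$. When $n=n'$, the character survives exactly if $\ell^{j+t}$ divides $k+k'$. Consequently,
$${\sum}'\mathbb E(H_j^2|\mathcal F_{j+t})=\sum_nV_n(P(n)).$$
By (12), this sum has $L^{\nu/2}$ norm at most $cN$.

Finally, $f_{n,j}(x)$ is a trigonometric polynomial in $\ell^jx$ with no frequency divisible by $\ell$, and $\ell^jP$ has the same law as $P$. So Lemma 4 applies to each $H_j$. Together with (12), it gives
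$${\sum}'\|H_j\|^\nu\le cN^{\nu-1-\lambda'}\sum_n{\sum}'\|f_{n,j}\|^\nu\le cN^{\nu-\lambda'} .$$

Substituting the last two bounds into (10), and using $\nu\ge2D$, we obtain
$$\Big\|{\sum}'H_j\Big\|^\nu\le c\big(N^{\nu/2}+N^{\nu-\lambda'}\big)\le cN^{\nu-\lambda'} .$$
The triangle inequality over the $t$ residue classes proves (11), and with it Proposition 1. ∎

## VI. Conclusions and Further Research

Under measurement dependent noise, a single feedback bit can raise the targeting rate for a stationary target. For an unknown trajectory of degree $d\ge1$, a hard feedback budget leaves the rate unchanged until it reaches $(1-o(1))\frac{d(d+1)}2\log\log(1/\delta)$ bits. To leading order, this is the cost of describing an arc that follows the target throughout the search. Arbitrary query sets and many rounds of interaction do not lower it.

Two questions remain open. For $d\ge2$, our bounds on the threshold differ by $o(\log\log(1/\delta))$ bits. Proving Proposition 1 with $\gamma=0$ would reduce this to $O(1)$. For $d=1$, it would be interesting to find the exact rate inside the transition window, where the number of schedules is a constant multiple of $\log(1/\delta)$, and to learn whether moving arcs are optimal there.
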